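# A Tight Limit on Confusion-Matrix Approaches to Learning with Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For two balanced classes, Zhu, Liu and Liu (CVPR 2021) bounded the error of peer loss by $2\epsilon/\gamma$. Here $\epsilon$ is the mean deviation of the instance-level noise from the expected transition matrix $T$, and $\gamma$ is the total variation distance between the rows of $T$. We determine how far this guarantee extends to $K$ classes. We consider every objective that depends on a classifier only through its confusion matrix against the noisy labels and against proxy labels of accuracy at least $\tau$. This includes loss correction, peer loss, and covariance-assisted learning with plug-in covariances. For $K\ge6$, $\gamma\le1/6$ and known $T$, the best error, in the worst case over problems and over hypothesis classes containing the Bayes classifier, is
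$$\Theta\Big(\min\Big\{1-\tau,\ \frac{\epsilon\ln(1+\gamma K)}{\gamma^2}\Big\}\Big).$$
The lower bound is an explicit wrong classifier whose confusion matrix equals that of the Bayes classifier. The upper bound uses an explicit loss. Comparing classifiers in pairs still achieves $2\epsilon/\gamma$, so confusion-matrix objectives can lose a factor of order $K$.

## 1. Introduction

Many objectives for learning with noisy labels are exact when the noise depends only on the true class. Real annotation errors also depend on the instance, so it matters how quickly these objectives degrade as the noise becomes heterogeneous.

Zhu, Liu and Liu [18] answered this for binary peer loss. With balanced classes, its error is at most $2(\epsilon_++\epsilon_-)/(1-e_+-e_-)$, where $e_\pm$ are the mean noise rates and $\epsilon_\pm$ their mean absolute deviations [18, Thm. 1]. They argued that first-order statistics are insufficient, and proposed covariance-assisted learning (CAL), which corrects the loss using proxy labels. Their multi-class analysis assumes that the off-diagonal entries in each column of $T$ are equal, and they give no lower bound.

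We ask whether some better objective, helped by a proxy and by exact knowledge of $T$, has a comparable guarantee for general $T$. Like the proof in [18], our guarantees must hold in every hypothesis class that contains the Bayes classifier. Our contributions are the following.

1. For $K\ge6$, $\gamma\le1/6$ and $0<\alpha\le1/8$, we construct an *impostor*: a classifier with error $\alpha$ and exactly the confusion matrix of the Bayes classifier. It needs heterogeneity only $O(\alpha\gamma^2/\ln(1+\gamma K))$. The classes are balanced, $T$ is invertible, and each row of $T$ is largest on the diagonal.
2. Given $T$, we construct a loss with error at most $48\epsilon\ln(1+\gamma K)/\gamma^2$. This determines the optimal error in all four parameters, up to an absolute constant.
3. For each fixed $T$ with positive entries and distinct rows, and without a proxy, a linear program finds a loss whose guaranteed error per unit of heterogeneity is within a factor 4 of the best confusion-matrix objective.
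4. With balanced classes, balanced predictions and $\gamma\ge K^{-1/2}$, the order of the bound in item 2 is attained without knowing $T$, up to a renaming of the classes.

### 1.1. Related Works

**Noise-robust objectives.** Loss correction [10, 12], peer loss [8], the determinant-based loss $L_{\sf DMI}$ [15] and $f$-divergence objectives [14] were designed for class-dependent noise. Under such noise, accuracy on noisy labels also identifies the right classifier when every row of $T$ is largest on the diagonal [2]. Peer loss was extended to instance-dependent noise in [3, 18]. Of these works, [18] is closest to ours. We use its Bayes-label transition matrix, its measure of heterogeneity, and its split of the risk into a mean part and a covariance part.

**Lower bounds.** Im and Grigas [6] and Y. Zhu et al. [17] prove minimax lower bounds for instance-dependent noise. In their models, ordinary risk minimization is nearly optimal. Bakshi and Maity [1] prove non-identifiability when noise rates are unknown. The irreducible error in these results comes from information that the noisy distribution lacks. In our example the information is present, and the objective discards it. To our knowledge, no tight bound of this kind has been published.

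**Martingales and scoring rules.** Neyman [11] showed that an $s$-step martingale of probability vectors on $d\le2^s$ points has maximal variation $\Theta(\sqrt{s\log d})$. His upper bound uses entropy. His lower bound concatenates two-point martingales, and he credits a halving example to B. Weiss. We borrow both ideas. Here the martingale must also use only $K$ states, keep all of them separated, and visit them nearly uniformly. The limit on states is what changes $\ln K$ to $\ln(1+\gamma K)$. Our loss uses Savage's representation [13] and V-shaped potentials like those in [7]. The pairwise benchmark is the classical minimum-distance method [5, 9, 16].

## 2. Preliminaries

Let $[K]=\{1,\dots,K\}$, let $u_y$ be the $y$-th unit vector, and write $\|v\|=\frac12\|v\|_1$ for the total variation norm.

**Problems.** A problem consists of a feature $X$, its Bayes label $Y^*=f^*(X)$, a noisy label $\widetilde Y$ and a proxy label $\hat Y$, with all labels in $[K]$. The priors $p_i=\mathbb P(Y^*=i)$ are positive. A classifier $f$ has error $\mathrm{err}(f)=\mathbb P(f(X)\ne Y^*)$.

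**Separation and heterogeneity.** Let $\eta(x)$ be the law of $\widetilde Y$ given $X=x$. The expected transition matrix $T$ has rows $t_i=\mathbb E[\eta(X)\mid Y^*=i]$. Define
$$\mathrm{sep}(T)=\min_{i\ne j}\|t_i-t_j\|,\qquad \mathrm{het}=\mathbb E\|\eta(X)-t_{Y^*}\|.$$
For $K=2$ these are $|1-e_+-e_-|$ and $\epsilon_++\epsilon_-$, where each rate $e_\pm(x)$ is set to its mean outside its own class. Let $\mathcal P(K,\gamma,\epsilon,\tau)$ be the set of problems with $\mathrm{sep}(T)\ge\gamma$, $\mathrm{het}\le\epsilon$ and $\mathbb P(\hat Y=Y^*)\ge\tau$. Taking $\tau=0$ amounts to having no proxy. Throughout,
$$\Lambda=\ln(1+\gamma K).$$

**Criteria.** The *confusion matrix* $C_f$ is the joint law of $(f(X),\hat Y,\widetilde Y)$. A *criterion* is any real function $\Psi(C_f)$. It may also depend on $T,p,\gamma,\epsilon,\tau$. An *impostor* is a classifier with $C_f=C_{f^*}$ and positive error.

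**Goal.** We want to determine
$$\mathcal E(K,\gamma,\epsilon,\tau)=\inf_\Psi\ \sup_{\mathcal P(K,\gamma,\epsilon,\tau)}\ \sup\{\mathrm{err}(f):\Psi(C_f)\le\Psi(C_{f^*})\}.$$
The inner supremum is the largest error of a minimizer of $\Psi$ over a hypothesis class containing $f^*$. Indeed, every such minimizer satisfies the constraint, and every $f$ satisfying it is a minimizer over $\{f,f^*\}$.

## 3. Insufficiency of Confusion Matrices

We first identify the objectives that are criteria (Section 3.1), then build a problem on which all of them fail together (Section 3.2).

### 3.1. Existing Objectives as Criteria

Any risk $\mathbb E\,\ell(f(X),\widetilde Y)$ is a criterion, including risks corrected with $T$. So are peer loss, $L_{\sf DMI}$, and divergences between the law of $(f(X),\widetilde Y)$ and the product of its marginals. With the plug-in estimates of [18, Sec. 4.2.2], CAL subtracts from the peer risk the term
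$$\mathbb E\sum_j\big(\mathbf 1\{\widetilde Y=j\}-\mathbb P(\widetilde Y=j\mid\hat Y)\big)\,\ell(f(X),j),$$
which is again a function of $C_f$.

The idealized objectives in [18, Thms. 3 and 4] use the true noise rates of every instance. They are not criteria, and we make no claim about them.

### 3.2. Constructing an Impostor

Suppose $2N+1$ rows of $T$ are equally spaced on a segment. A classifier that answers $j$ on equal amounts of classes $j-1$ and $j+1$ is wrong on all of them. Yet the noisy labels of those instances have law exactly $t_j$.

With triangular weights along the segment, the class frequencies also match, except at the center and the two ends. We repair this with instances of the central class whose labels follow an end row. They form a fraction of about $1/N^2$ of the data and are the only source of heterogeneity. Stacking $h$ levels of segments reduces this fraction to about $1/(hN^2)$.

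**Lemma 1 (Basic construction).** *Let $h,N\ge1$ and $n\ge3^h$ be integers, let $\theta\in(0,1]$, and put $B=1+h(2N-1)$. There are a problem with $nB$ classes on a finite feature space and a classifier $f$ such that:*

*(a) $f(x)\ne f^*(x)$ for every $x$, while $(f(X),\widetilde Y)$ and $(Y^*,\widetilde Y)$ have the same law;*

*(b) $\mathrm{sep}(T)\ge\dfrac{\theta}{2N}$ and $\mathrm{het}=\dfrac{\theta(1-2^{-h})}{hN^2+1}$;*

*(c) $p_i\le1/(nhN)$ and $T_{ii}\ge T_{iy}$ for all $i,y$.*

The proof is in Appendix A.1. For example, $h=1$, $n=3$, $N=16$ and $\theta=1$ give 96 classes with $\gamma=1/32$ and $\epsilon=1/514$. Then $2\epsilon/\gamma<1/8$, but the impostor is wrong on every instance.

Tuning the parameters and balancing the classes gives our lower bound, proved in Appendix B.1.

**Theorem 1 (Impostors).** *Let $K\ge6$, $0<\gamma\le1/6$ and $0<\alpha\le1/8$. There is a problem with uniform priors and*
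$$\mathrm{sep}(T)\ge\gamma,\qquad \mathrm{het}\le\frac{128\,\alpha\gamma^2}{\Lambda},\qquad \mathbb P(\hat Y=Y^*)\ge1-\alpha$$
*that has an impostor with error $\alpha$. No renaming of its predictions reduces this error. Moreover, $T$ is invertible and $T_{ii}>T_{iy}$ for all $y\ne i$.*

The last two properties are standard assumptions for class-dependent noise [2, 4, 12, 15], and they do not prevent the failure. More data does not help either, since i.i.d. samples of $(f(X),\hat Y,\widetilde Y)$ and $(f^*(X),\hat Y,\widetilde Y)$ have the same distribution. The example also covers surrogate losses: replace each predicted class by any fixed output vector.

## 4. Matching Upper Bounds

We now show that impostors are the only obstruction, first in the worst case and then for each fixed positive $T$.

### 4.1. An Optimal Loss

A loss matrix $L$ has rows $L_i\in\mathbb R^K$ and risk $R_L(f)=\mathbb E\,L_{f(X)}(\widetilde Y)$. The next lemma is the mean–covariance split of [18], written for a general loss. See Appendix A.2.

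**Lemma 2 (Margin and sensitivity).** *Suppose that for all $i\ne j$ and all $z$ with zero coordinate sum,*
$$\langle L_j-L_i,t_i\rangle\ge m>0,\qquad|\langle L_j-L_i,z\rangle|\le A\|z\|.$$
*Then every $f$ satisfies $\mathrm{err}(f)\le\big(A\cdot\mathrm{het}+R_L(f)-R_L(f^*)\big)/m$.*

A smoothed logarithmic loss has $m$ of order $\gamma^2$ and $A$ of order $\ln K$. To reach $\Lambda$, we cap the logarithm and treat the entries above the cap separately. This is affordable because each column has few such entries.

Let $\bar t=\frac1K\sum_it_i$ and $H_k=\{y:t_k(y)>\gamma K\,\bar t(y)\}$. Define the convex functions
$$\psi_y(s)=\int_0^s\ln\Big(1+\min\Big\{\frac{v}{\bar t(y)},\gamma K\Big\}\Big)dv,\qquad \phi_k(q)=\Big(\sum_{y\in H_k}|q(y)-t_k(y)|-\frac\gamma4\Big)_+,$$
with $\psi_y=0$ if $\bar t(y)=0$. Put $\Phi(q)=\sum_y\psi_y(q(y))+\gamma\sum_k\phi_k(q)$. A subgradient of $\Phi$ at $t_j$ is
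$$g_j(y)=\psi_y'(t_j(y))+\gamma\sum_{k:\ y\in H_k,\ \phi_k(t_j)>0}\operatorname{sgn}\big(t_j(y)-t_k(y)\big).$$
Our loss is
$$L_j(y)=-\Phi(t_j)-\langle g_j,u_y-t_j\rangle.\tag{1}$$

**Theorem 2 (Performance of the capped loss).** *If $K\ge2$ and $\mathrm{sep}(T)\ge\gamma>0$, then the loss (1) satisfies, for all priors and every $f$,*
$$\mathrm{err}(f)\le\frac{48\Lambda\cdot\mathrm{het}+6\,\big(R_L(f)-R_L(f^*)\big)}{\gamma^2}.$$

The proof, in Appendix B.2, does not use that $t_i$ is a conditional mean. An estimate of $T$ can therefore be substituted, with separation and heterogeneity measured relative to the estimate.

Theorems 1 and 2 together give the main result, proved in Appendix C.

**Corollary 1 (Optimal worst-case error).** *For $K\ge6$, $0<\gamma\le1/6$, $\epsilon\ge0$ and $\tau\in[0,1]$,*
$$\frac1{128}\min\Big\{1-\tau,\frac{\epsilon\Lambda}{\gamma^2}\Big\}\ \le\ \mathcal E(K,\gamma,\epsilon,\tau)\ \le\ \min\Big\{2(1-\tau),\frac{48\,\epsilon\Lambda}{\gamma^2}\Big\}.$$

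Until the error reaches $1-\tau$, the binary rate $\epsilon/\gamma$ is thus multiplied by $\Lambda/\gamma$. This factor has order $K$ when $\gamma\le1/K$ and order $\ln K$ when $\gamma$ is constant. A proxy known only through its accuracy helps, beyond constants, only once copying it is already competitive. In particular, no criterion has a product guarantee $c(K,\gamma)(1-\tau)\epsilon$ in this range, as one sees by taking $1-\tau=\epsilon\to0$.

### 4.2. A Fixed Transition Matrix

For a given $T$, consider the linear program
$$m(T)=\max_{L\in[0,1]^{K\times K}}\ \min_{i\ne j}\ \langle L_j-L_i,t_i\rangle.$$

**Theorem 3 (Optimality for each matrix).** *Let $K\ge2$ and let $T$ have distinct rows. Then $m(T)>0$, and an optimal $L$ guarantees $\mathrm{err}(f)\le2\,\mathrm{het}/m(T)$ whenever $R_L(f)\le R_L(f^*)$. If all entries of $T$ are positive, then for every prior there is a problem with matrix $T$ and a constant proxy that has an impostor with $\mathrm{err}(f)\ge\mathrm{het}/(2m(T))$.*

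See Appendix B.3. For bounds linear in the heterogeneity, nonlinear criteria thus gain at most a factor 4 over a plain loss matrix.

The theorem also explains why the setting of [18] is benign. If $T_{ii}-T_{iy}\ge\delta$ for all $y\ne i$, the 0-1 loss shows $m(T)\ge\delta$. Under the assumption of [18] that $T_{ij}=e_j$ for $i\ne j$, with $\sum_je_j<1$, this holds with $\delta=1-\sum_je_j=\mathrm{sep}(T)$. A large gap therefore requires some diagonal advantage to be much smaller than $\mathrm{sep}(T)$. Our examples have this property, and their noise rates are high.

### 4.3. An Unknown Transition Matrix

Suppose the priors are uniform, so that $\bar t$ is the observable law of $\widetilde Y$. For a classifier with $f(X)$ uniform on $[K]$, let $c_j$ be the law of $\widetilde Y$ given $f(X)=j$, and define
$$V(f)=\frac1K\sum_j\Phi_0(c_j),\qquad\Phi_0(q)=\sum_{y:\,\bar t(y)>0}\int_0^{q(y)}\ln\Big(1+\frac v{\bar t(y)}\Big)dv.$$
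This is an $f$-divergence objective in the sense of [14], up to an additive constant. It does not involve $T$.

**Theorem 4 (No knowledge of noise rates).** *Suppose $Y^*$ and $f(X)$ are uniform, $\mathrm{sep}(T)\ge\gamma>0$ and $V(f)\ge V(f^*)$. Then some permutation $\sigma$ of $[K]$ satisfies*
$$\mathrm{err}(\sigma\circ f)\le\frac{12\ln(1+K)\cdot\mathrm{het}}{\gamma^2}.$$

See Appendix B.4. When $\gamma\ge K^{-1/2}$ we have $\ln(1+K)\le2\Lambda$. The bound then matches Theorem 1, whose impostor has uniform predictions.

### 4.4. Comparing Classifiers in Pairs

The extra factor disappears if an objective may look at two classifiers on the same instance. Let $A_{ij}=\{y:t_i(y)>t_j(y)\}$. For a hypothesis class $\mathcal F$, define
$$S(f)=\sup_{f'\in\mathcal F}\mathbb E\Big[t_{f(X)}\big(A_{f(X),f'(X)}\big)-\mathbf 1\big\{\widetilde Y\in A_{f(X),f'(X)}\big\}\Big].$$
This uses only $T$ and the law of $(X,\widetilde Y)$.

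**Lemma 3 (Minimum distance, after [5, 9, 16]).** *If $f^*\in\mathcal F$, $\mathrm{sep}(T)\ge\gamma>0$ and $S(f)\le S(f^*)$, then $\mathrm{err}(f)\le2\,\mathrm{het}/\gamma$.*

The short proof is in Appendix A.3. The bound of [18, Thm. 1] is therefore attainable for every $K$ when $T$ is known, but not by minimizing a criterion.

## 5. Conclusions

We have determined, up to an absolute constant, the worst-case error of confusion-matrix objectives for $K\ge6$ and $\gamma\le1/6$. It can exceed that of a pairwise comparison by a factor of order $K$. The lower bound is a worst case over hypothesis classes and over proxies of a given accuracy. It does not cover methods that use the geometry of the features. The optimal error for a particular class, such as linear classifiers, remains open, as does the case of unknown $T$ with very small $\gamma$.

# Appendix

We describe a finite problem by listing its points. A point $(i,j,q)$ has Bayes label $i$, prediction $f=j$, and noisy-label law $\eta=q$. Its clean label is also $i$. Weights are normalized to probabilities at the end.

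## A. Proof for Lemmas

### A.1. Proof for Lemma 1

**States.** In $\mathbb Z_n$, let
$$S_l=\Big\{\sum_{s<l}b_s3^s:\ b_s\in\{0,1\}\Big\},\qquad0\le l\le h,$$
so that $|S_l|=2^l$. Let $U_{l,a}$ be uniform on $a+S_l$. The classes are the following $nB$ states, each carrying a distribution on $\mathbb Z_n$.

- The *leaves* are $(0,a,N)$ for $a\in\mathbb Z_n$, with $r_{0,a,N}=U_{0,a}$.
- The *inner states* are $(l,a,k)$ for $1\le l\le h$, $a\in\mathbb Z_n$ and $0<k<2N$, with
$$r_{l,a,k}=\Big(1-\frac k{2N}\Big)U_{l-1,a}+\frac k{2N}\,U_{l-1,a+3^{l-1}}.$$

The two uniform distributions here have disjoint supports, and $r_{l,a,N}=U_{l,a}$. We identify $(l,a,0)$ with $(l-1,a,N)$, and $(l,a,2N)$ with $(l-1,a+3^{l-1},N)$. Every inner state then satisfies
$$r_{l,a,k}=\tfrac12(r_{l,a,k-1}+r_{l,a,k+1}).\tag{2}$$

**Separation.** First, a nonzero shift of $S_l$ contains at most half of $S_l$. To see this, note that a difference of two elements of $S_l$ has the form $\sum_{s<l}d_s3^s$ with $d_s\in\{-1,0,1\}$. These are $3^l$ consecutive integers, each with a unique representation, and they are distinct modulo $n$. A given nonzero difference has some $d_s\ne0$, which fixes the digit $b_s$ of both elements.

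Now take distinct states $(l,a,k)$ and $(l',a',k')$ with $l\ge l'$. If $(l,a)=(l',a')$, their distance is $|k-k'|/(2N)$. Otherwise at least half of $a+S_l$ lies outside $a'+S_{l'}$. This follows by counting if $l>l'$, and from the previous paragraph if $l=l'$. Each point of $a+S_l$ has mass at least $1/(N2^l)$ under $r_{l,a,k}$. So the distance is at least $1/(2N)$ in all cases.

**Labels.** Give each state a position: $\pi(l,a,k)=a$ if $k\le N$, and $\pi(l,a,k)=a+3^{l-1}$ otherwise. Each position is assigned to exactly $B$ states, and $r_i$ attains its maximum at $\pi(i)$. Define a distribution on states by
$$t_i(y)=\frac{\theta\,r_i(\pi(y))}B+\frac{1-\theta}{nB}.$$
The map $r_i\mapsto t_i$ is affine and multiplies distances by $\theta$. Hence the $t_i$ satisfy (2), are $\theta/(2N)$-separated, and have $t_i(i)\ge t_i(y)$.

**Points.** Let $w_k=\min\{k,2N-k\}$. There are two kinds of points.

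- *Ordinary points.* For each inner state $j=(l,a,k)$ and each of its two neighbors $i=(l,a,k\pm1)$, take $(i,j,t_i)$ with weight $w_k$.
- *Exceptional points.* For each $a\in\mathbb Z_n$ and $s\in S_h$, let $i=(h,a,N)$ and $j=(0,a+s,N)$, and take $(i,j,t_j)$ with weight $2^{1-h}$.

Every point has $f\ne f^*$. Set $W_i=2w_k$ for an inner state $i=(l,a,k)$, and $W_i=2$ for a leaf.

The event $\{f=j\}$ has weight $W_j$, and the mean of $\eta$ on it is $t_j$. For inner states this is (2). A leaf $j$ is predicted on $2^h$ exceptional points, all with $\eta=t_j$.

The event $\{f^*=i\}$ has weight $W_i$, as we check case by case.

- An inner state with $k\ne N$ receives $w_{k-1}+w_{k+1}=2w_k$ from its own segment, where $w_0=w_{2N}=0$.
- A state $(l,a,N)$ with $l\ge1$ receives $2(N-1)$ from its own segment. If $l<h$, it receives 1 from each of the two segments of level $l+1$ that end at it. If $l=h$, it receives 2 from exceptional points. The total is $2N$.
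- A leaf receives 1 from each of the two segments of level 1 that end at it.

The mean of $\eta$ on $\{f^*=i\}$ is $t_i$. This is immediate for ordinary points. For exceptional points it holds because the $U_{0,a+s}$, $s\in S_h$, average to $U_{h,a}$. So $T$ has rows $t_i$, and (a) holds.

Since $\sum_kw_k=N^2$, the total weight is $2n(hN^2+1)$. The exceptional points have total weight $2n$, and each has $\|\eta-t_{Y^*}\|=\theta(1-2^{-h})$. This proves (b). Finally, $W_i\le2N$ gives the bound on $p_i$ in (c). ∎

### A.2. Proof for Lemma 2

Conditioning on $X$ gives
$$R_L(f)-R_L(f^*)=\mathbb E\langle L_{f(X)}-L_{Y^*},t_{Y^*}\rangle+\mathbb E\langle L_{f(X)}-L_{Y^*},\eta(X)-t_{Y^*}\rangle.$$
The first term is at least $m\cdot\mathrm{err}(f)$, and the second is at least $-A\cdot\mathrm{het}$. ∎

### A.3. Proof for Lemma 3

The laws $\eta(x)$ and $t_{f^*(x)}$ differ on any set by at most $\|\eta(x)-t_{f^*(x)}\|$. Hence $S(f^*)\le\mathrm{het}$. Taking $f'=f^*$ and using $t_i(A_{ij})-t_j(A_{ij})=\|t_i-t_j\|$, we also get
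$$S(f)\ge\mathbb E\|t_{f(X)}-t_{Y^*}\|-\mathrm{het}\ge\gamma\,\mathrm{err}(f)-\mathrm{het}.$$
Combining the two bounds proves the lemma. ∎

## B. Proof for Theorems

### B.1. Proof for Theorem 1

**Parameters.** Set
$$N=\Big\lfloor\frac{\min\{K,1/\gamma\}}6\Big\rfloor,\qquad h=\Big\lfloor\log_6\frac KN\Big\rfloor,\qquad n=\Big\lfloor\frac KB\Big\rfloor,\qquad\theta=4N\gamma,$$
where $B=1+h(2N-1)\le2hN$. Then $N,h\ge1$ and $\theta\le1$. Since $2h\le2^h$, we have $3^hB\le6^hN\le K$, so $n\ge3^h$ and Lemma 1 applies. Also $K\le2nB\le4nhN$, so the priors in Lemma 1 are at most $4/K$.

We claim that
$$hN\ge\frac\Lambda{30\gamma}.\tag{3}$$
Note that $N\ge\min\{K,1/\gamma\}/12$. If $\gamma K\le1$, then (3) follows from $\Lambda\le\gamma K$. If $\gamma K>1$, then $K/N\ge6\gamma K$, so $h\ge\max\{1,\log_6(\gamma K)\}$. Thus $\Lambda\le\ln2+\ln(\gamma K)\le h\ln12\le2.5h$, which again gives (3).

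**The problem.** Let $T^0$ consist of the rows from Lemma 1, padded with zeros, and the rows $u_i$ for the remaining $K-nB$ classes. Then $\mathrm{sep}(T^0)\ge2\gamma$, and each row $t^0_i$ has a largest entry at $i$. For a small $\beta\in(0,1/2)$, combine three parts.

1. Take the problem of Lemma 1, scaled to total mass $\alpha$, with $\hat Y=1$. It puts mass at most $4\alpha/K\le1/(2K)$ in each class.
2. For each $i$, add a point $(i,i,t_i^0)$ that raises the mass of class $i$ to $(1-\beta)/K$.
3. For each $i$, add a point $(i,i,u_i)$ of mass $\beta/K$.

On parts 2 and 3, set $\hat Y=Y^*$.

The priors are uniform, $\mathrm{err}(f)=\alpha$, and the proxy has accuracy at least $1-\alpha$. Part 1 contributes equally to $C_f$ and $C_{f^*}$, by Lemma 1(a) and because the proxy is constant there. Elsewhere $f=f^*$. So $f$ is an impostor. On each event $\{f=j\}$, at least half of the mass has $Y^*=j$, so renaming cannot reduce the error.

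The expected transition matrix is $T=(1-\beta)T^0+\beta I$, which gives $T_{ii}>T_{iy}$ for $y\ne i$. Its determinant is a polynomial in $\beta$ equal to 1 at $\beta=1$, so it has finitely many roots. Each row of $T$ is within $\beta$ of the corresponding row of $T^0$. Hence $\mathrm{sep}(T)\ge2\gamma-2\beta$, and by Lemma 1(b) and (3),
$$\mathrm{het}\le\frac{\alpha\theta}{hN^2}+2\beta=\frac{4\alpha\gamma}{hN}+2\beta\le\frac{120\,\alpha\gamma^2}\Lambda+2\beta.$$
Every sufficiently small $\beta>0$ now gives all the claims. ∎

### B.2. Proof for Theorem 2

We verify Lemma 2 with $A=8\Lambda$ and $m=\gamma^2/6$.

**Sensitivity.** Since $\sum_kt_k(y)=K\bar t(y)$, each label $y$ lies in at most $\min\{K,1/\gamma\}$ of the sets $H_k$. Put $\kappa=\min\{\gamma K,1\}$, so that $\kappa\le\Lambda/\ln2\le1.5\Lambda$. As $0\le\psi_y'\le\Lambda$, every $g_j(y)$ lies in $[-\kappa,\Lambda+\kappa]$. For $z$ with zero sum, it follows that
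$$|\langle L_j-L_i,z\rangle|=|\langle g_i-g_j,z\rangle|\le4\Lambda\|z\|_1=8\Lambda\|z\|.$$

**Margin.** By (1),
$$\langle L_j-L_i,t_i\rangle=\Phi(t_i)-\Phi(t_j)-\langle g_j,t_i-t_j\rangle.$$
This Bregman divergence is the sum of the nonnegative divergences of the summands of $\Phi$. Let $d_k=\sum_{y\in H_k}|t_i(y)-t_j(y)|$. There are three cases.

*Case $d_j\ge\gamma/2$.* At $t_j$, both $\phi_j$ and its chosen subgradient vanish. Its divergence is $d_j-\gamma/4\ge\gamma/4$, so the margin is at least $\gamma^2/4$.

*Case $d_i\ge\gamma/2$.* Here $\phi_i(t_i)=0$ and $\phi_i(t_j)=d_i-\gamma/4>0$. The subgradient of $\phi_i$ at $t_j$ has inner product $-d_i$ with $t_i-t_j$. Its divergence is therefore $\gamma/4$, and the margin is again at least $\gamma^2/4$.

*Case $d_i,d_j<\gamma/2$.* Let $J=\{y\notin H_i\cup H_j:\bar t(y)>0\}$. Since $\|t_i-t_j\|_1\ge2\gamma$, we have $\sum_{y\in J}|t_i(y)-t_j(y)|\ge\gamma$. For $y\in J$, the cap is inactive between $t_i(y)$ and $t_j(y)$, so $\psi_y''(s)=1/(s+\bar t(y))$ there. Taylor's theorem and the Cauchy–Schwarz inequality bound the margin below by
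$$\sum_{y\in J}\frac{(t_i(y)-t_j(y))^2}{2\,(t_i(y)+t_j(y)+\bar t(y))}\ \ge\ \frac16\Big(\sum_{y\in J}|t_i(y)-t_j(y)|\Big)^2\ \ge\ \frac{\gamma^2}6.\tag{4}$$
This completes the proof. ∎

### B.3. Proof for Theorem 3

Shifting and rescaling the loss (1) into $[0,1]$ shows that $m=m(T)>0$. The upper bound is Lemma 2 with $A=2$.

For the lower bound, the minimax theorem gives a probability distribution $\lambda$ on pairs $i\ne j$ such that
$$m=\max_{L\in[0,1]^{K\times K}}\sum_{i\ne j}\lambda_{ij}\langle L_j-L_i,t_i\rangle=\sum_{a,y}G(a,y)_+,$$
where
$$G(a,y)=\sum_i\lambda_{ia}t_i(y)-\sum_j\lambda_{aj}t_a(y).$$
For each $y$ we have $\sum_aG(a,y)=0$. So there are weights $w_{aby}\ge0$, of total $m$, with $\sum_bw_{aby}=G(a,y)_+$ and $\sum_aw_{aby}=(-G(b,y))_+$. Take the following points.

1. $(i,j,t_i)$ with weight $\lambda_{ij}$.
2. $(a,b,u_y)$ with weight $w_{aby}$.
3. $\Big(a,a,\dfrac{t_a-t_a(y)u_y}{1-t_a(y)}\Big)$ with weight $w_{aby}\dfrac{1-t_a(y)}{t_a(y)}$.

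The third type is well defined because $0<t_a(y)<1$.

Consider the joint weights of $(f(X),\widetilde Y)$ minus those of $(Y^*,\widetilde Y)$. The three types contribute $G$, $-G$ and $0$. With a constant proxy, $f$ is therefore an impostor.

Each point of type 2 and its partner of type 3 have mean label law $t_a$. Each of the two contributes $w_{aby}(1-t_a(y))$ to the heterogeneity. So the heterogeneity has total weight at most $2m$, while the errors have weight at least 1.

Finally, scale all weights down and add points $(i,i,t_i)$ to reach the desired prior. This preserves $T$, the equality $C_f=C_{f^*}$, and the ratio of error to heterogeneity. ∎

### B.4. Proof for Theorem 4

Let $s_j=\mathbb E[t_{Y^*}\mid f(X)=j]$. By Jensen's inequality, $\mathbb E\|c_{f(X)}-s_{f(X)}\|\le\mathrm{het}$.

Each of the families $(t_j)$, $(c_j)$ and $(s_j)$ averages to $\bar t$. Their members thus lie in the convex set of probability vectors $q\le K\bar t$. On this set, the partial derivatives of $\Phi_0$ lie in $[0,\ln(1+K)]$, so $\Phi_0$ is $\ln(1+K)$-Lipschitz in $\|\cdot\|$. As in (4), its Bregman divergence between $q$ and $q'$ is at least $\|q-q'\|_1^2/6=\frac23\|q-q'\|^2$.

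Since $s_{f(X)}$ is the conditional mean of $t_{Y^*}$, the linear term of the divergence has mean zero. Therefore
$$\begin{aligned}\tfrac23\,\mathbb E\|t_{Y^*}-s_{f(X)}\|^2&\le\mathbb E\,\Phi_0(t_{Y^*})-\mathbb E\,\Phi_0(s_{f(X)})\\&\le V(f^*)-V(f)+\ln(1+K)\cdot\mathrm{het}\\&\le\ln(1+K)\cdot\mathrm{het}.\end{aligned}$$

Let $\sigma_0(j)$ index a row of $T$ nearest to $s_j$. If $Y^*\ne\sigma_0(f(X))$, then $\|t_{Y^*}-s_{f(X)}\|\ge\gamma/2$. Hence $\mathrm{err}(\sigma_0\circ f)\le6\ln(1+K)\cdot\mathrm{het}/\gamma^2$.

If the image of $\sigma_0$ misses $b$ classes, this error is at least $b/K$. Changing $\sigma_0$ at $b$ arguments makes it a permutation and affects mass $b/K$. So the error at most doubles. ∎

## C. Proof for Corollary 1

The lower bound is trivial if $\epsilon=0$ or $\tau=1$. Otherwise apply Theorem 1 with
$$\alpha=\min\Big\{\frac18,\ 1-\tau,\ \frac{\epsilon\Lambda}{128\gamma^2}\Big\}\ \ge\ \frac1{128}\min\Big\{1-\tau,\frac{\epsilon\Lambda}{\gamma^2}\Big\}.$$
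The resulting problem lies in $\mathcal P(K,\gamma,\epsilon,\tau)$, and its impostor ties with $f^*$ under every criterion.

For the upper bound, the loss (1) gives $48\epsilon\Lambda/\gamma^2$ by Theorem 2. For the criterion $\mathbb P(f(X)\ne\hat Y)$, any $f$ that scores no worse than $f^*$ satisfies
$$\mathrm{err}(f)\le\mathbb P(f(X)\ne\hat Y)+\mathbb P(\hat Y\ne Y^*)\le2(1-\tau).$$
Use whichever of the two criteria has the smaller bound. ∎
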